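\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Z}{\mathbf{Z}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Poisson-Charlier Moment Closures\\ Can Converge to the Wrong Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the high-order limit of the Poisson-Charlier moment closure for two basic multi-server queues. Beyond a sharp threshold the closure still converges, but to a system with no waiting room. For the $M/M/c$ queue with $c\ge2$, utilization $\rho$ and any fixed Poisson parameter, the equilibrium moments of the closure tend to the true moments if $\rho<1/2$, and to those of the Erlang loss system with $c-2$ servers if $1/2<\rho<1$. For the Erlang-A queue we work in the Halfin-Whitt regime, with Poisson parameter equal to the number of servers $a$ and with orders $N\to\infty$, $N=o(a)$. The equilibrium is asymptotically correct if the abandonment rate exceeds half the service rate. Below half it is never asymptotically correct, and it converges to the loss system along all orders that avoid an explicit resonance, including all $N=o(a^{1/3})$. Along these orders the loss system also appears for time-varying arrival rates, when the closure is integrated by implicit Euler with a fixed step from a regular initial law with nobody waiting. The Erlang-A equilibrium results follow from a general rule for many-server rates with one kink: away from resonance, the closure deletes each side of the kink on which Cram\'er's condition strictly fails. A wider reference distribution removes the equilibrium error.

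\medskip
\noindent\textbf{Keywords:} Multi-Server Queues, Moment Closure, Poisson-Charlier Polynomials, Abandonment, Erlang Loss System, Wiener-Hopf Factorization.

\medskip
\noindent\textbf{AMS subject classification:} 60K25, 60J27, 65C40, 47B35.
\end{abstract}

\section{Introduction}

Birth-death processes are the standard models for service systems, and their first few moments are often what a planner needs. When the rates are nonlinear, the equations for these moments do not form a closed system. A \emph{closure approximation} supplies the missing terms from a surrogate distribution. Early closures for multi-server queues are due to Rothkopf and Oren \cite{RO}, Clark \cite{Clark}, and Taaffe and Ong \cite{TO}. Massey and Pender \cite{MP} and Pender \cite{Pen} used orthogonal polynomials, which give a whole hierarchy of closures. One can then raise the order until the answers stop changing. The question is whether the answers obtained in this way belong to the queue one started with.

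Engblom and Pender \cite{EP} take up this question for the hierarchy built on the Poisson distribution, which is related to the discrete Galerkin methods in \cite{DHJW,Eng}. They bound the distance between the exact distribution and its Poisson-Charlier projection, and they report accuracy that does not depend on the number of servers. However, the closed equations do not compute that projection, so those bounds leave their limit undetermined. The experiments in \cite{EP} measure errors against a closure of higher order, which would not reveal a wrong limit.

There are guarantees for closed moment equations in other settings. Naghnaeian and Del Vecchio \cite{ND} bound the error of an affine closure in terms of its transition matrix, and Bal et al \cite{BMZZ} prove convergence of Fourier moment closures for a class of diffusions on the torus. There are also warnings. Closures of low order can give unphysical answers \cite{SSG}. A Hermite series can diverge when the variance is more than twice that of the reference Gaussian. This is Cram\'er's condition \cite[\S17.6]{Cramer}, and its role in kinetic theory is discussed by Cai and Torrilhon \cite{CT}. Divergence of the series does not, however, tell us what the truncated equations do.

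The closest precedents for our results are in physics. Bender et al \cite{BKK} find numerically that truncated Dyson-Schwinger equations converge to values that are wrong by a few percent. Fischer et al \cite{FBL} prove that Galerkin truncations of a semibounded self-adjoint operator select a Friedrichs extension, which may have the wrong conditions at the boundary. Our operators are not symmetric, and the mechanism is different. The closure creates a reflecting boundary in the \emph{interior} of the state space, at the kink of the service rate. To our knowledge, this is the first proof that a closure hierarchy for a queue converges to the moments of a different queue.

\subsection*{Contributions to Literature}

\begin{itemize}
\item We find the limit of the equilibrium closure for many-server rates with one kink, when the reference distribution is centered at the kink and the order is sublinear in the system size (Theorem~\ref{th:main}). Apart from critical slopes and resonant orders, the limit is the true law, the true law conditioned on one side of the kink, or a point mass.

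\item For the Erlang-A queue we show that the threshold lies at an abandonment rate of half the service rate. Below it, accurate equilibrium values of the first two moments require an order at least proportional to the number of servers. A translated Poisson reference restores convergence (Corollaries~\ref{cor:A} and~\ref{cor:repair}).

\item Below the threshold and along nonresonant orders, we show that the fixed-step implicit Euler closure of the nonstationary Erlang-A queue approaches the same scheme for the nonstationary loss system, for regular initial laws with nobody waiting (Theorem~\ref{th:time}).

\item For a fixed $M/M/c$ queue with $c\ge2$, we prove that the equilibrium limit changes from the delay system to a loss system at utilization $1/2$ (Theorem~\ref{th:C}).
\end{itemize}

\subsection*{Organization of Paper}

Section 2 defines the model and its closure. Section 3 develops the high-order analysis and proves the general limit theorem. Section 4 treats the queueing models, and Section 5 lists what remains open. Calculations with Poisson-Charlier polynomials are in the Appendix.

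\section{Birth-Death Model and Its Closure}

Let $Q$ be a birth-death process on $\Z_+$ with rates $\lambda(x)$ and $\delta(x)$ of at most linear growth, which may depend on time. Its generator is
\[
Lf(x)=\lambda(x)\bigl(f(x+1)-f(x)\bigr)+\delta(x)\bigl(f(x-1)-f(x)\bigr).
\]
For $a>0$ put $w(x)=e^{-a}a^x/x!$ and $\ip fg=\sum_{x\ge0}f(x)g(x)w(x)$, with norm $\|\cdot\|$. Let $\Pol_N$ be the real polynomials of degree at most $N$. The \emph{closure of order $N$} replaces the state probabilities by $wq$, with $q(t)\in\Pol_N$, in the forward equations for the first $N$ moments:
\begin{equation}\label{closure}
\frac{d}{dt}\ip qf=\ip q{Lf},\qquad f\in\Pol_N .
\end{equation}
For time-independent rates, an \emph{equilibrium} is a solution $q\in\Pol_N$ of
\begin{equation}\label{equil}
\ip q{Lf}=0,\qquad f\in\Pol_N,
\end{equation}
with $\ip q1=1$. We write $m_N(f)=\ip qf$ for its moments.

\begin{proposition}\label{prop:basic}
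Let the rates be time-independent. The closure has exactly one equilibrium if and only if every nonzero solution of \eqref{equil} has $\ip q1\ne0$. In that case, for every solution of \eqref{closure} with $\ip{q(0)}1=1$ and every $f\in\Pol_N$, either $\ip{q(t)}f$ is unbounded on $[0,\infty)$ or its time average tends to $m_N(f)$.
\end{proposition}

\begin{proof}
Since $L1=0$, \eqref{equil} consists of $N$ equations in $N+1$ unknowns and has a nonzero solution. The first claim follows. When it applies, the matrix of \eqref{closure} is invertible on the invariant subspace $\ip q1=0$. Hence $\ip{q(t)}f-m_N(f)$ is an exponential polynomial with nonzero exponents. If it is bounded, it is a sum of decaying terms and pure oscillations, and its time average tends to zero.
\end{proof}

Thus an error in the equilibrium cannot be avoided in the long run by integrating \eqref{closure} from good initial data.

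\section{Poisson-Charlier Closures of High Order}

\subsection{Motivation}

Equation \eqref{equil} says that a residual $r$, which is the probability flux of $wq$ divided by $w$, is orthogonal to $\Pol_{N-1}$. Each moment is a pairing $\ip rg$, where $g$ solves a first-order difference equation. This is the Stein equation of the birth-death process; see \cite{BX,BDF}. Only the high-order coefficients of $g$ enter the pairing. If $g$ is square integrable, these are governed by the singularity that the kink produces in $g$, whose strength is proportional to the value of $g$ at the kink. That value is a sum over \emph{one side} of the kink, and this is the origin of the loss system.

The main work is to show that $r$ detects the singularity. For this we find the limit of $r$ near degree $N$, using limit operators and Wiener-Hopf factorization as in the theory of truncated Toeplitz matrices \cite{BS}.

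\subsection{Many-server scaling and weighted norms}

In this section $a$ runs through a sequence of integers, and $N=N(a)$ satisfies
\begin{equation}\label{regime}
a\to\infty,\qquad N\to\infty,\qquad N/a\to0 .
\end{equation}
Statements are for large $a$, and the constants $c,C>0$ do not depend on $a$. Put $\eps=a^{-1/2}$ and $X=\eps(x-a)$. A \emph{polynomial $f(X)$} has fixed degree and coefficients bounded in $a$, and $f(0)$ means its value at $X=0$. We consider the rates
\begin{equation}\label{rates}
\lambda=a+\sqrt a\,(b+\alpha X),\qquad \delta=\lambda+\sqrt a\,U,\qquad U=\beta_-X+\kappa X^+-b,
\end{equation}
where $\kappa=\beta_+-\beta_-$. The parameters $b,\alpha,\beta_\pm$ may depend on $a$ provided that they converge. We use the same letters for their limits, and assume that the limits satisfy
\begin{equation}\label{params}
\beta_\pm\ge0,\qquad \beta_\pm\ne\tfrac12,\qquad \kappa\ne0 .
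\end{equation}
The formulas \eqref{rates} are used in \eqref{equil} for all $x\in\Z_+$. Their signs far from $a$ play no role.

The stationary density of the diffusion limit is proportional to
\[
\Psi(\xi)=\exp\bigl(b\xi-\beta_\pm\xi^2/2\bigr),\qquad \pm\xi\ge0 .
\]
We call the side $\pm\xi\ge0$ \emph{light} if $\beta_\pm>1/2$ and \emph{heavy} otherwise. A side is light exactly when Cram\'er's condition $\int\Psi^2e^{\xi^2/2}d\xi<\infty$ holds on it. Let $h\in\{0,1,2\}$ be the number of heavy sides.

Let $e_k$ be the orthonormal Poisson-Charlier polynomials with positive leading coefficients, and write $f_k=\ip f{e_k}$. Put $Sf(x)=f(x+1)$ and $D=\sqrt a\,(S-1)$, and let $D^*$ be the adjoint of $D$. The standard difference and recurrence relations are
\begin{equation}\label{ladder}
De_k=\sqrt k\,e_{k-1},\qquad D^*e_k=\sqrt{k+1}\,e_{k+1},\qquad X=D+D^*+\eps D^*D .
\end{equation}
We use the norm $\|q\|_1^2=\sum_k(1+k)q_k^2=\|D^*q\|^2$. With $\ell=\lambda/a$ and $\nabla u(x)=\sqrt a\,(u(x)-u(x-1))$, we have
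\[
Lu=-A^*\nabla u,\qquad A^*g=Ug-\ell\,Dg,\qquad Aq=Uq-D^*(\ell q).
\]
Therefore \eqref{equil} is equivalent to $Aq\perp\Pol_{N-1}$.

\begin{lemma}\label{lem:coercive}
For $q\in\Pol_N$ we have $\|Aq\|\le C\|q\|_1$ and $\|q\|_1\le C(\|Aq\|+\|q\|)$. If $\|q\|_1\le C$ and $\ip qf\to0$ for every polynomial $f(X)$, then $\|q\|\to0$.
\end{lemma}

\begin{proof}
Since $\eps\sqrt N\to0$, \eqref{ladder} gives $\|Xq\|\le3\|q\|_1$ and $\|Sq\|\le2\|q\|$. It also shows that $\eps D^*Dq$ and $\eps D^*((b+\alpha X)q)$ have norm $o(1)\|q\|_1$. The first bound follows. Put $P=(D-D^*)/2$ and $V=U-X/2$. Up to terms of norm $o(1)\|q\|_1$, we have $-D^*q=Pq-Xq/2$ and $Aq=Pq+Vq$. The product rule $D(Vq)=VDq+(DV)Sq$ yields
\[
2\ip{Pq}{Vq}=-\ip q{(DV)Sq}=O(\|q\|^2).
\]
Hence $\|Pq\|^2+\|Vq\|^2\le\|Pq+Vq\|^2+C\|q\|^2$. Because $\beta_\pm\neq1/2$, we have $|X|\le C(1+|V|)$, and the second bound follows. Finally, each fixed $e_k$ is a polynomial in $X$ with bounded coefficients, and $\sum_{k\ge K}q_k^2\le\|q\|_1^2/K$. This proves the last claim.
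\end{proof}

\subsection{The limit of the residual}

Put $E_k=e_k(a-1)$, with $E_k=0$ for $k<0$, and $\bar E_k=\max(|E_k|,|E_{k-1}|,|E_{k-2}|)$. Define
\begin{gather*}
\Theta_k=\sum_{j=1}^k\arccos\Bigl(-\tfrac12\sqrt{j/a}\Bigr),\qquad k\le a,\\
\sigma(e^{\ii\theta})=(2\beta_\pm-1)\cos\theta-\ii\sin\theta,\qquad \pm\cos\theta\ge0,
\end{gather*}
and let $\sigma_l$ be the Fourier coefficients of $\sigma$.

\begin{lemma}\label{lem:charlier}
\begin{enumerate}[(i)]
\item We have $\sum_kE_k^2\le C\sqrt a$, and $|E_k|\le C(1+k)^{-1/4}$ for $k\le a$. If $k\to\infty$ and $k/a\to0$, then $E_k=(2/(\pi k))^{1/4}(\cos\Theta_k+o(1))$.
\item If $k\ge j+3$, then $|\ip{Ae_j}{e_k}|\le Ck\bar E_j\bar E_k/(k-j)^2$.
\item For fixed integers $j,l$ we have $N^{-1/2}\ip{Ae_{N+j}}{e_{N+l}}\to\sigma_{l-j}$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:charlier}.
\end{proof}

The function $\sigma$ is Lipschitz and has no zeros on the unit circle. It is real only at $\theta=0$ and $\theta=\pi$, where it equals $2\beta_+-1$ and $1-2\beta_-$. Its imaginary part is $-\sin\theta$, so its winding number is $h-1$. Thus $z^{1-h}\sigma(z)$ has a Lipschitz logarithm, whose Fourier series $\sum\psi_kz^k$ converges absolutely. Since $\sigma(\bar z)=\overline{\sigma(z)}$, the $\psi_k$ with $k\ne0$ are real. Define
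\[
\sigma_+(z)=\exp\sum_{k\ge1}\psi_kz^k,\qquad \varphi=\arg\sigma_+(\ii)=\sum_{k\ge1}\psi_k\sin\frac{k\pi}2 .
\]

\begin{proposition}\label{prop:residual}
Let $q,s\in\Pol_N$ satisfy $\|q\|_1\le C$ and $s_{N+l}\to0$ for each fixed $l\le0$. Suppose that $r=Aq+s$ is orthogonal to $\Pol_{N-1}$. Then
\begin{equation}\label{rbound}
|r_{N+l}|\le C(1+l)^{-5/4}\quad(0\le l\le a-N),\qquad \sum_{k>a}r_k^2\le Ca^{-3/2}.
\end{equation}
Every subsequence has a further subsequence along which each $r_{N+l}$ has a limit $\hat r_l$, and
\begin{equation}\label{WH}
\sum_{l\ge0}\hat r_lz^l=\sigma_+(z)T(z)
\end{equation}
for a real polynomial $T$ of degree less than $h$. In particular $T=0$ if $h=0$. Whenever $T=0$, we have $\|r\|\to0$ along that subsequence.
\end{proposition}

\begin{proof}
For $k\ge1$ and $R\ge3$, Lemma~\ref{lem:charlier} and the Cauchy-Schwarz inequality give
\begin{equation}\label{tail}
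\begin{split}
\sum_{j\le k-R}|\ip{Ae_j}{e_k}q_j|
&\le Ck\bar E_k\Bigl(\sum_{j\le k-R}(1+j)^{-3/2}(k-j)^{-4}\Bigr)^{1/2}\\
&\le C\bar E_k\bigl(k^{-1}+k^{1/4}R^{-3/2}\bigr),
\end{split}
\end{equation}
where we split the sum at $j=k/2$. Taking $R=k-N$ proves \eqref{rbound} for $k\ge N+3$. The three remaining coefficients are bounded by Lemma~\ref{lem:coercive}.

Pass to a subsequence along which $\sqrt Nq_{N+j}\to\hat q_j$ for all $j\le0$. By Fatou's lemma, $\sum\hat q_j^2<\infty$. Apply Lemma~\ref{lem:charlier}(iii) to the finitely many terms not covered by \eqref{tail}, and then let $R\to\infty$. This gives
\[
r_{N+l}\to\hat r_l=\sum_{j\le0}\sigma_{l-j}\hat q_j,\qquad l\in\Z .
\]
Orthogonality gives $\hat r_l=0$ for $l<0$. For the corresponding Fourier series we obtain $\hat r=\sigma\hat q$, that is,
\[
\hat r(z)/\sigma_+(z)=z^{h-1}\hat q(z)\exp\sum_{k\le0}\psi_kz^k .
\]
The left side has real coefficients and no negative powers. The right side has no powers above $h-1$. This proves \eqref{WH}, and the last claim follows from \eqref{rbound}.
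\end{proof}

When we use this proposition, we also arrange that $e^{\ii\Theta_N}$ converges, and we put
\begin{equation}\label{zeta}
\zeta=\sigma_+(\ii)\,T(\ii)\lim e^{\ii\Theta_N}.
\end{equation}
Since $T$ is real and has degree at most one, $\zeta=0$ only if $T=0$.

\subsection{Test functions}

Fix $\gamma\in(0,1/4)$ with $2\gamma>\beta_\pm$ on each heavy side. For a small fixed $\eta>0$ let
\[
W=\{x:|x-a|\le\eta a\},\qquad W_-=W\cap\{x\le a\},\qquad W_+=W\cap\{x>a\}.
\]
A function $v$ on $W$ is \emph{tame} if $|v|\le C(1+|X|)^Ce^{\gamma X^2}$. Differences and difference equations on $W$ are understood at the points where they involve only values in $W$. In inner products, functions on $W$ are extended by zero.

By Stirling's formula, $w\le C\eps e^{-X^2/(2+2\eta)}$ on $W$, and we take $1/(2+2\eta)>2\gamma$. A tame function then has bounded norm. Its part within a fixed distance of the ends of $W$ has norm $O(e^{-ca})$, and so does the part of a polynomial $f(X)$ outside $W$. Consequently, if $g$ is tame and $A^*g=f$ on $W$, then
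\begin{equation}\label{dual}
\ip qf=\ip{Aq}g+O(e^{-ca}\|q\|),\qquad q\in\Pol_N .
\end{equation}

Define $\varpi$ on $W$ by $\varpi(a)=\eps$ and $\delta(x+1)\varpi(x+1)=\lambda(x)\varpi(x)$. With $\Phi=\eps\delta\varpi g$, the equation $A^*g=F$ becomes $\Phi(x)-\Phi(x+1)=F(x)\varpi(x)$. A solution is determined by the value $g(a+1)=\Phi(a+1)/\ell(a)$. The \emph{left solution} and the \emph{right solution} are given by
\begin{equation}\label{leftright}
\Phi(x)=-\sum_{y\in W,\,y<x}F(y)\varpi(y)
\qquad\text{and}\qquad
\Phi(x)=\sum_{y\in W,\,y\ge x}F(y)\varpi(y).
\end{equation}
They coincide when $\sum_WF\varpi=0$.

\begin{lemma}\label{lem:tame}
Let $\eta$ be small enough, and let $f(X)$ be a polynomial. On a light side,
\[
\sum_{W_\pm}f\varpi=\int_{\pm\xi\ge0}f\Psi\,d\xi+o(1).
\]
A solution of $A^*g=f$ on $W$ with $g(a+1)$ bounded is tame, provided that it is the left solution if the left side is light, and the right solution if the right side is light.
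\end{lemma}

\begin{proof}
Expanding the rates gives $\varpi/\eps=\Psi(X)+o(1)$ for bounded $X$. It also gives
\[
\log\frac{\delta(x+1)}{\lambda(x)}=\eps\bigl(\beta_\pm X+O(1+\eta|X|)\bigr)\quad\text{on }W_\pm,
\]
with a constant independent of $\eta$. If $x,y$ lie on a light side and $y$ is farther from $a$, summation yields
\begin{equation}\label{ratio}
\varpi(y)/\varpi(x)\le C\exp\bigl(-c\,\eps^2(y-x)^2\bigr).
\end{equation}
The first claim follows by dominated convergence. By \eqref{leftright} and \eqref{ratio}, $|g|\le C(1+|X|)^C$ on a light side.

On a heavy side we use the recurrence $Sg=g+\eps(Ug-f)/\ell$. One step away from $a$ multiplies $|g|$ by at most
\begin{equation}\label{step}
\exp\bigl(\eps((\beta_\pm+C\eta)|X|+C)\bigr)
\end{equation}
and adds at most $C\eps|f|$. Take $\beta_\pm+C\eta<2\gamma$. Once $|X|$ exceeds a constant, \eqref{step} is smaller than the growth factor of $e^{\gamma X^2}$ over the same step. Hence $e^{-\gamma X^2}|g|$ grows at most polynomially in $|X|$. This last argument uses only that $f$ is tame.
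\end{proof}

The next lemma shows that, to leading order, the residual sees a test function only at the kink. Put $c_0=(2\pi)^{-1/2}(2/\pi)^{1/4}$.

\begin{lemma}\label{lem:pair}
Let $r$ and $\zeta$ be as in Proposition~\ref{prop:residual} and \eqref{zeta}. Suppose that $A^*g=F$ on $W$, and that $g$ and $D^jF$, $0\le j\le3$, are tame. Then
\begin{equation}\label{pair1}
\ip rg=N^{-7/4}\bigl(-c_0\kappa\,g(a+1)\Im\zeta+o(1)\bigr).
\end{equation}
If in addition $g(a+1)=0$ and $D^4F$ is tame, then
\begin{equation}\label{pair2}
\ip rg=N^{-9/4}\bigl(-2c_0\kappa\,F(a+1)\Re\zeta+o(1)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Take $m=4$ for \eqref{pair1} and $m=5$ for \eqref{pair2}. Let $g_\pm$ solve
\[
\ell\,Dg_\pm=(\beta_\pm X-b)g_\pm-F,\qquad g_\pm(a)=g(a),
\]
where $g_+$ is defined on $W\cap\{x\ge a\}$ and $g_-$ on $W\cap\{x\le a+5\}$. Then $g=g_+$ for $x\ge a$ and $g=g_-$ for $x\le a$. Taking differences of the equations shows that $D^jg_\pm$ is tame for $j\le m$.

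Put $d=g_+-g_-$ and $J_j=D^jd(a)$. The $J_j$ with $j<m$ are bounded. From $d(a)=0$ and $\ell\,Dd=(\beta_-X-b)d+\kappa Xg_+$ we obtain
\[
J_0=J_1=0,\qquad J_2=\kappa\,g(a+1)/\ell(a+1).
\]
If $g(a+1)=0$, then $d(a+2)=0$ and $g(a+2)=-\eps F(a+1)/\ell(a+1)$. In that case
\[
J_3=a\,Dd(a+2)=-2\kappa F(a+1)+o(1).
\]

Let $\chi=\sqrt a\,\mathbf 1_{\{a-1\}}$. If $v$ equals $v_-$ for $x<a$ and $v_+$ for $x\ge a$, then $Dv$ is the piecewise difference plus $(v_+(a)-v_-(a))\chi$. Iterating this rule,
\[
D^mg=\sum_{j=2}^{m-1}J_jD^{m-1-j}\chi+R,\qquad\|R\|\le C,
\]
where $R$ includes the exponentially small terms at the ends of $W$. Now $\chi_k=w_*E_k$ with $w_*=\sqrt a\,w(a-1)\to(2\pi)^{-1/2}$. Writing $k^{\underline j}$ for the falling factorial, \eqref{ladder} gives
\[
g_k=w_*\sum_{j=2}^{m-1}\frac{J_jE_{k-1-j}}{\sqrt{k^{\underline{j+1}}}}+\frac{R_{k-m}}{\sqrt{k^{\underline m}}},\qquad k\ge m.
\]
Insert this in $\ip rg=\sum_{k\ge N}r_kg_k$. The term with $R$ contributes $O(N^{-m/2})$. For the others we have
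\[
w_*\sum_{k\ge N}\frac{r_kE_{k-1-j}}{\sqrt{k^{\underline{j+1}}}}
=c_0N^{-(2j+3)/4}\bigl(\Re(\ii^{-1-j}\zeta)+o(1)\bigr).
\]
Indeed, the part $k>a$ is $O(a^{-(2j+4)/4})$ by \eqref{rbound} and the Cauchy-Schwarz inequality. For $k\le a$ we use dominated convergence, with \eqref{rbound}, Lemma~\ref{lem:charlier}(i), and the fact that $\Theta_{N+l}=\Theta_N+l\pi/2+o(1)$ for fixed $l$. The real part is $-\Im\zeta$ for $j=2$ and $\Re\zeta$ for $j=3$, which gives both formulas.
\end{proof}

\subsection{Convergence of the closure}

When $h=1$, we call the orders $N(a)$ \emph{nonresonant} if
\begin{equation}\label{nonres}
\liminf|\sin(\Theta_N+\varphi)|>0 .
\end{equation}
Since $\Theta_{N+1}-\Theta_N\to\pi/2$, any sequence of orders becomes nonresonant if some of its terms are increased by one.

\begin{theorem}[\textit{Limit of the closure}]\label{th:main}
Assume \eqref{regime}--\eqref{params}, and assume \eqref{nonres} if $h=1$. Then the closure has exactly one equilibrium for large $a$, and the following holds for every fixed polynomial $f(X)$.
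\begin{enumerate}[(i)]
\item If both sides are light, then $m_N(f)\to\int_{\mathbf R}f\Psi\big/\int_{\mathbf R}\Psi$.
\item If exactly one side $I$ is light, then $m_N(f)\to\int_If\Psi\big/\int_I\Psi$. More precisely,
\[
m_N(f)=\varpi^\circ(f)+O(N^{-1/2}),
\]
where $\varpi^\circ$ is the probability distribution proportional to $\varpi$ on the light half of $W$.
\item If both sides are heavy, then $m_N(f)\to f(0)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For each $a$ choose any solution $q$ of \eqref{equil} with $\|q\|_1=1$, and put $r=Aq$. We work along a subsequence from Proposition~\ref{prop:residual}. It suffices to show that $\ip q1\ne0$ eventually and that $\ip qf/\ip q1$ behaves as stated. The theorem then follows from Proposition~\ref{prop:basic}, because the choices of $q$ and of the initial subsequence are arbitrary. By Lemma~\ref{lem:coercive},
\begin{equation}\label{nonzero}
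\text{we cannot have both $\|r\|\to0$ and $\ip qf\to0$ for all polynomials $f(X)$.}
\end{equation}

(i) Here $T=0$, so $\|r\|\to0$. Let $\bar f=\sum_Wf\varpi/\sum_W\varpi$. By Lemma~\ref{lem:tame} the equation $A^*g=f-\bar f$ has a tame solution, and \eqref{dual} gives $\ip qf-\bar f\ip q1\to0$. By \eqref{nonzero}, $\ip q1$ stays away from zero. The claim follows.

(ii) For every $f$, the solution in \eqref{leftright} that belongs to the light side is tame. By \eqref{dual} and \eqref{nonzero}, the constant $T$ is not zero. Up to sign, $\ell(a)g(a+1)$ is the sum of $f\varpi$ over the light half of $W$. We may therefore apply \eqref{pair1} to the polynomial $1$ and \eqref{pair2} to $f-\varpi^\circ(f)$. For some $c_1\ne0$ this gives
\begin{align}
\ip q1&=N^{-7/4}\bigl(c_1\Im\zeta+o(1)\bigr),\label{mass}\\
\ip qf-\varpi^\circ(f)\ip q1&=N^{-9/4}\bigl(2c_0\kappa(\varpi^\circ(f)-f(0))\Re\zeta+o(1)\bigr).\label{centered}
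\end{align}
So far \eqref{nonres} has not been used. It gives $\Im\zeta=T|\sigma_+(\ii)|\lim\sin(\Theta_N+\varphi)\ne0$, and we divide \eqref{centered} by \eqref{mass}.

(iii) Now every solution with $g(a+1)$ bounded is tame. As before $T\ne0$, so $\zeta\ne0$. Take $f=0$ and $g(a+1)=1$. Then $\ip rg=O(e^{-ca})$ by \eqref{dual}, and \eqref{pair1} forces $\Im\zeta=0$. Hence $\Re\zeta\ne0$. For general $f$, take the solution with $g(a+1)=0$. Then \eqref{pair2} gives
\[
\ip qf=N^{-9/4}\bigl(-2c_0\kappa f(0)\Re\zeta+o(1)\bigr),
\]
and we divide by the same formula for $f=1$.
\end{proof}

All these cases occur for actual queues. Take $a$ servers of rate one, abandonment rate $\beta\neq1$, and arrival rate $a+b\sqrt a+\alpha(x-a)$ with $0\le\alpha<\min(1,\beta)$. Then $\beta_-=1-\alpha$ and $\beta_+=\beta-\alpha$.

\section{Explicit Limits for Some Queueing Models}

\subsection{The Erlang-A Queue ($M/M/a+M$)}

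Consider $a$ servers of rate one, abandonment rate $\beta$, and arrival rate $\lambda=a+b\sqrt a$, with $b$ and $\beta$ fixed. This is the Halfin-Whitt regime \cite{HW,GMR}. The death rate is $\delta(x)=x\wedge a+\beta(x-a)^+$, so \eqref{rates} holds with $\alpha=0$, $\beta_-=1$ and $\beta_+=\beta$. For $0\le\beta<1/2$ we show in Appendix~\ref{app:phase} that
\begin{equation}\label{phase}
\varphi=\frac\pi4-\frac1\pi\bigl(\arcsin\sqrt\beta\,\bigr)^2\in\Bigl(\frac{3\pi}{16},\frac\pi4\Bigr].
\end{equation}
Since $\Theta_N=N\pi/2+O(N^{3/2}a^{-1/2})$, \emph{all orders $N=o(a^{1/3})$ are nonresonant}.

Let $\mathbb E$ denote stationary expectation for this queue. Let $\mathbb E^\circ$ denote it for the $M/M/a/a$ loss system with the same arrival rate.

\begin{corollary}\label{cor:A}
Let the Poisson parameter equal the number of servers, and let $f(X)$ be a fixed polynomial.
\begin{enumerate}[(i)]
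\item If $\beta>1/2$, then $m_N(f)-\mathbb Ef\to0$ under \eqref{regime}.
\item If $0<\beta<1/2$, then $m_N(f)=\mathbb E^\circ f+O(N^{-1/2})$ under \eqref{regime} and \eqref{nonres}.
\item If $0<\beta<1/2$, there are $c>0$ and $N_0$, depending on $b$ and $\beta$, such that every equilibrium of every order $N_0\le N\le ca$ satisfies
\[
|m_N(X)-\mathbb EX|+|m_N(X^2)-\mathbb EX^2|\ge c .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For $\beta>0$, the product formula for the stationary law shows that $X$ has exponential tails uniformly in $a$. Hence $\mathbb Ef\to\int f\Psi/\int\Psi$. Also $\mathbb E^\circ f=\varpi^\circ(f)+O(e^{-ca})$. Parts (i) and (ii) now follow from Theorem~\ref{th:main}, except when $\beta=1$. In that case the rates are affine and the closure is exact for $N\ge\deg f$.

If (iii) fails, there is a sequence of equilibria satisfying \eqref{regime} whose error tends to zero. Rescale them so that $\|q\|_1=1$. Along a subsequence, \eqref{mass} and \eqref{centered} hold with $\zeta\ne0$. We claim that $|\ip q1|\ge cN^{-9/4}$. If $\Im\zeta\ne0$, this follows from \eqref{mass}. Otherwise it follows from \eqref{centered} with $f=X$, because $m_N(X)$ is bounded and $\varpi^\circ(X)$ has a negative limit.

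Now take $f=X^2+tX$ with $t=-\varpi^\circ(X^2)/\varpi^\circ(X)>0$. Then $\varpi^\circ(f)=f(0)=0$, so \eqref{centered} gives $\ip qf=o(N^{-9/4})$ and $m_N(f)\to0$. But $f\ge X^2$ for $X>0$, so $\mathbb Ef$ has a positive limit. This is a contradiction.
\end{proof}

The Erlang-A experiments in \cite{EP} all have $\beta\ge1/2$ in these units, so they do not enter the range of (ii) and (iii).

Theorem~\ref{th:main} also provides a remedy. For a queue with $n$ servers, take as reference the Poisson distribution with parameter $a=\lceil sn\rceil$, translated to have mean $n$. On negative states, continue the rates by their affine formulas.

\begin{corollary}\label{cor:repair}
Let $\beta>0$, let the arrival rate be $n+b\sqrt n$, and fix $s\ge1$ with $s>1/(2\beta)$. If $N\to\infty$ and $N/n\to0$, then the error of the equilibrium of the translated closure tends to zero for each fixed moment of $(Q-n)/\sqrt n$.
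\end{corollary}

\begin{proof}
Put $x=Q+a-n$ and multiply the rates by $a/n$, which does not change \eqref{equil}. We obtain \eqref{rates} with $\alpha=0$, limiting slopes $s$ and $s\beta$, and $b\sqrt s$ in place of $b$. Both sides are light, so Theorem~\ref{th:main}(i) applies if $\beta\ne1$. For $\beta=1$ the closure is again exact.
\end{proof}

\subsection{The Nonstationary Erlang-A Queue ($M_t/M/a+M$)}

Fix a step $\tau>0$ and real numbers $b_1,\dots,b_M$. Let $L_m$ and $L_m^\circ$ be the generators of the Erlang-A queue and of the loss system with arrival rate $a+b_m\sqrt a$. The implicit Euler scheme for \eqref{closure} determines $q^m\in\Pol_N$ by
\begin{equation}\label{euler}
\ip{q^m}{f-\tau L_mf}=\ip{q^{m-1}}f,\qquad f\in\Pol_N,\quad 1\le m\le M .
\end{equation}
The same scheme for the loss system, without any closure, gives the probability distributions $p^m=p^{m-1}(1-\tau L_m^\circ)^{-1}$ on $\{0,\dots,a\}$.

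\begin{theorem}\label{th:time}
Let $0\le\beta<1/2$, and assume \eqref{regime} and \eqref{nonres}. Let $p^0$ be a probability distribution on $\{0,\dots,a\}$ with $\|p^0/w\|\le C$, and let $q^0$ be the projection of $p^0/w$ onto $\Pol_N$. Then \eqref{euler} has a unique solution for large $a$, and every fixed polynomial $f(X)$ satisfies
\[
\ip{q^M}f=p^M(f)+O(N^{-1/2}).
\]
\end{theorem}

\begin{proof}
\emph{Step 1: residuals.} For $v\in\Pol_N$ with $\ip v1=0$, put
\[
\tilde v=\sum_k(k+1)^{-1/2}v_{k+1}e_k,\qquad Iv=\tilde v+\eps v .
\]
Then $D^*\tilde v=v$ and $Iv=S^*\tilde v$. Hence $\ip{Iv}{\nabla u}=\ip vu$ for polynomials $u$ and for $u$ supported in $W$. Moreover $\|Iv\|\le2\|v\|$, and $(Iv)_{N+l}=O(N^{-1/2}\|v\|)$ for fixed $l$. The scheme conserves $\ip{q^m}1$, so we can define
\[
r^m=A_mq^m+\tau^{-1}I(q^m-q^{m-1}),
\]
where $A_m$ is $A$ with $b=b_m$. For the same functions $u$,
\begin{equation}\label{onestep}
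\tau\ip{r^m}{\nabla u}=\ip{q^m}{u-\tau L_mu}-\ip{q^{m-1}}u .
\end{equation}
In particular $r^m\perp\Pol_{N-1}$. Proposition~\ref{prop:residual} thus applies to $r^m$ whenever $\|q^m\|_1$ and $\|q^{m-1}\|$ are bounded. The symbol $\sigma$ does not depend on $m$.

\emph{Step 2: test functions.} Call a function $v$ on $\{0,\dots,\max W\}$ \emph{admissible} if $|v|\le C(1+|X|)^C$ for $x\le a$, and $D^jv$ is tame for $0\le j\le3$. Given such a $v$ and $t\in\{0,1\}$, we solve
\begin{equation}\label{back}
u-\tau L_mu=v\quad(0\le x<\max W),\qquad \nabla u(a+1)=t .
\end{equation}
We claim that $u$ is admissible and $g=\nabla u$ is tame, and that $D^4u$ is tame if $t=0$.

For $t=0$, the equations with $x\le a$ say exactly that
\begin{equation}\label{loss}
u=(1-\tau L_m^\circ)^{-1}v\quad\text{on }\{0,\dots,a\}.
\end{equation}
The remaining equations determine $u$ recursively. For even $k\ge2$ and $x<a$ we have $L_m^\circ X^k=-k(X-b_m)X^{k-1}+O((1+|X|)^{k-2})\le C$, and at $x=a$ we have $L_m^\circ X^k\le1$. So $(1-\tau L^\circ_m)(C'+X^k)\ge1+X^k$ for some $C'$. Since the resolvent is positive, $u$ is polynomially bounded for $x\le a$.

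We have $A_m^*g=F$ with $F=(v-u)/\tau$. Extend $\varpi$ to $\{0,\dots,a\}$ by detailed balance. Then \eqref{ratio} remains true there, since $\log(x/\lambda)\le(x-\lambda)/\lambda$. Because $\delta(0)=0$, we have $\Phi(x)=-\sum_{0\le y<x}F\varpi$, so $g$ is polynomially bounded for $1\le x\le a$. For $x\ge a$ we use
\[
Sg=g+\eps(Ug-F)/\ell,\qquad Su=u+\eps Sg .
\]
One step multiplies $|u|+|g|$ by at most a factor of the form \eqref{step} and adds at most $C\eps|v|$. As in Lemma~\ref{lem:tame}, $u$ and $g$ are tame. These arguments used only the growth of $v$. They therefore cover $t=1$ as well, since $u-X$ then solves \eqref{back} with $t=0$ and data $v-X-\tau U$.

Finally, $Du=Sg$ and $\ell\,Dg=Ug-F$, where $\ell$ is constant and $DU$ is bounded. Hence $Dg$ and $D^2g$ are tame, and $u$ is admissible. In the identity
\[
D^2(Ug)=UD^2g+2(DU)SDg+\kappa\chi S^2g,\qquad \chi=\sqrt a\,\mathbf 1_{\{a-1\}},
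\]
the last term vanishes if $g(a+1)=0$. So $D^3g$ and $D^4u$ are tame when $t=0$. This proves the claim.

For $n\le M$, start from an admissible $u^{n+1}$ and define $u^n,\dots,u^1$ by \eqref{back} with $v=u^{m+1}$, choosing $t$ at each step. Put $g^m=\nabla u^m$ on $W$. Apply \eqref{onestep} to $u^m\mathbf 1_W$ and sum over $m$. With $R=\max_{m\ge1}\|q^m\|_1$, we get
\begin{equation}\label{telescope}
\ip{q^n}{u^{n+1}\mathbf 1_W}-\ip{q^0}{u^1\mathbf 1_W}
=\tau\sum_{m=1}^n\ip{r^m}{g^m}+O\bigl(e^{-ca}(R+\|q^0\|)\bigr).
\end{equation}

\emph{Step 3: an a priori bound.} We claim that for large $a$, every solution of \eqref{euler} with any $q^0\in\Pol_N$ satisfies
\begin{equation}\label{apriori}
R\le CN^{7/4}\|q^0\| .
\end{equation}
Otherwise there is a sequence of solutions with $R=1$ and $\|q^0\|=o(N^{-7/4})$. Along a subsequence, Proposition~\ref{prop:residual} gives constants $T_m$ and $\zeta_m$ for each $r^m$. In \eqref{telescope} take $u^{n+1}=0$, with $t=1$ at step $n$ and $t=0$ at the other steps. By \eqref{pair1} we get $\Im\zeta_n=0$, and then \eqref{nonres} gives $T_n=0$. Thus $\|r^n\|\to0$ for every $n$. Next take $u^{n+1}=f$ and $t=0$ throughout. This shows that $\ip{q^n}f\to0$ for every polynomial $f(X)$, so $\|q^n\|\to0$ for every $n$. Hence $\|A_nq^n\|\to0$, and Lemma~\ref{lem:coercive} gives $R\to0$, a contradiction. Since \eqref{euler} is a square linear system, \eqref{apriori} also proves unique solvability.

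\emph{Step 4: the limit.} Use \eqref{telescope} with $n=M$, $u^{M+1}=f$ and $t=0$ throughout. By \eqref{apriori}, we may apply \eqref{pair2} to the residuals of $N^{-7/4}q^m$ along subsequences. This gives $\ip{r^m}{g^m}=O(N^{-1/2})$. Since $\|D(u^1\mathbf 1_W)\|\le C$, the function $u^1\mathbf 1_W$ lies within $O(N^{-1/2})$ of its projection onto $\Pol_N$. Therefore
\[
\ip{q^M}f=p^0(u^1)+O(N^{-1/2}),
\]
the parts outside $W$ being exponentially small. By \eqref{loss}, $p^0(u^1)=p^M(f)$.
\end{proof}

\subsection{The Erlang-C Queue ($M/M/c$)}

Without abandonment no many-server limit is needed. In this subsection the process and the parameter $a>0$ are fixed, and only $N$ tends to infinity. Let all rates be positive except $\delta(0)=0$. Suppose that for some $K\ge1$,
\begin{equation}\label{eventually}
\lambda(x)=\bar\lambda\ \ (x\ge K),\qquad \delta(x)=\bar\delta\ \ (x>K),\qquad \delta(K)\ne\bar\delta,\qquad \rho=\bar\lambda/\bar\delta<1 .
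\end{equation}
Here $\varpi$ denotes the stationary distribution. The stable $M/M/c$ queue with $c\ge2$ is the case $K=c-1$. For it, $\varpi$ conditioned on $\{x\le K-1\}$ is the law of the loss system with $c-2$ servers.

\begin{theorem}\label{th:C}
Assume \eqref{eventually}, with $K\ge2$ if $\rho=1/2$. Then the closure has exactly one equilibrium for large $N$. For every polynomial $f$,
\[
m_N(f)=
\begin{cases}
\varpi(f)+O\bigl(N^{K-1}(\rho/(1-\rho))^N\bigr), & \rho<1/2,\\[2pt]
\varpi(f\mid x\le K-1)+O(1/N), & \rho\ge1/2 .
\end{cases}
\]
\end{theorem}

\begin{proof}
Let $q\ne0$ solve \eqref{equil}. The constants below do not depend on $q$ or $N$. Put $p=wq$ and $J(x)=\delta(x+1)p(x+1)-\lambda(x)p(x)$. Summation by parts gives $\sum_xJ(x)g(x)=0$ for $g\in\Pol_{N-1}$. Thus the entire function $\mathcal J(z)=\sum_xJ(x)z^x$ vanishes to order at least $N$ at $z=1$.

The generating function of $p$ is $e^{a(z-1)}P(z)$ with $P\in\Pol_N$, and
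\begin{gather*}
z\mathcal J(z)=(\bar\delta-\bar\lambda z)e^{a(z-1)}P(z)-B(z),\\
B(z)=\sum_{x\le K}\bigl(\bar\delta-\delta(x)+(\lambda(x)-\bar\lambda)z\bigr)p(x)z^x .
\end{gather*}
Let $p_*=\max_{x\le K}|p(x)|$. The Taylor coefficients $t_k$ of $e^{-a(z-1)}B(z)$ at $z=1$ satisfy $|t_k|\le p_*C^{k+1}/k!$. Comparing Taylor series, there are constants $\nu_0,\nu$ such that
\[
e^{-a(z-1)}z\mathcal J(z)=(z-1)^N\bigl(\nu_0+\nu z-R(z)\bigr),\qquad R(z)=\sum_{k\ge N+2}t_k(z-1)^{k-N}.
\]
Setting $z=0$ gives $\nu_0=R(0)$. With $R_1(z)=(R(0)-R(z))/z$ we obtain
\begin{equation}\label{flux}
\mathcal J(z)=e^{a(z-1)}(z-1)^N\bigl(\nu+R_1(z)\bigr),\qquad \sup_{|z|\le1/\rho}|R_1(z)|\le p_*C^N/N! .
\end{equation}

Next put $g_f(x)=(\lambda(x)\varpi(x))^{-1}\sum_{y\le x}f(y)\varpi(y)$. Then $\lambda(x)g_f(x)-\delta(x)g_f(x-1)=f(x)$, so $\ip qf=-\sum_xJ(x)g_f(x)$. For $x\ge K$, the function $g_f$ agrees with
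\[
\tilde g_f(x)=C_0\varpi(f)\rho^{-x}-\bar\lambda^{-1}\sum_{j\ge1}\rho^jf(x+j),\qquad C_0=\frac{\rho^K}{\bar\lambda\varpi(K)} .
\]
If $f\in\Pol_{N-1}$, the last sum is in $\Pol_{N-1}$ as well. With $d_f=g_f-\tilde g_f$, it follows that
\begin{equation}\label{twoterms}
-\ip qf=C_0\varpi(f)\mathcal J(1/\rho)+\sum_{x<K}d_f(x)J(x).
\end{equation}
Since $\bar\lambda\tilde g_f(K)-\bar\delta\tilde g_f(K-1)=f(K)$, we also have
\begin{equation}\label{defect}
d_f(K-1)=\bigl(1-\delta(K)/\bar\delta\bigr)g_f(K-1).
\end{equation}

If instead $f$ is the indicator of a state $y\le K$, then $g_f$ is a multiple of $\rho^{-x}$ for $x\ge K$. Hence $p(y)$ is a fixed linear combination of $\mathcal J(1/\rho),J(0),\dots,J(K-1)$. By \eqref{flux} and Cauchy's estimate, $p_*\le C^N(|\nu|+p_*C^N/N!)$. So $p_*\le2C^N|\nu|$ for large $N$. If $\nu=0$, then $B$, $\mathcal J$ and $P$ all vanish, which is impossible. We may thus rescale $q$ so that $\nu=1$. Then $R_1$ is smaller than every exponential in $N$, and for $x<K$,
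\[
\mathcal J(1/\rho)\sim e^{a(1/\rho-1)}(1/\rho-1)^N,\qquad J(x)=e^{-a}(-1)^{N-x}\frac{N^x}{x!}\bigl(1+O(1/N)\bigr).
\]
For $\rho<1/2$, the first term of \eqref{twoterms} is $\varpi(f)$ times an exponentially growing factor, and the sum is $O(N^{K-1})$. For $\rho\ge1/2$, all terms except the one with $x=K-1$ are $O(N^{K-2})$. By \eqref{defect}, that term is $\sum_{y\le K-1}f(y)\varpi(y)$ times a factor of exact order $N^{K-1}$ which does not depend on $f$. In both cases $\ip q1\ne0$ for large $N$. Dividing by $\ip q1$ and using Proposition~\ref{prop:basic} completes the proof.
\end{proof}

For example, for an $M/M/2$ queue with $1/2<\rho<1$, every moment $m_N(x^k)$ with $k\ge1$ tends to zero. In the limit the closure reports a system that is always empty.

\section{Conclusion and Final Remarks}

A closure hierarchy can converge in every moment to a probability distribution that belongs to a different model. Agreement between successive orders is therefore not evidence of accuracy. For the Poisson-Charlier closure, the equilibrium limit changes at utilization $1/2$ in the Erlang-C queue with at least two servers, and at an abandonment rate of half the service rate in the many-server Erlang-A queue. In the second case a reference distribution with enough variance gives the right limit. These results do not conflict with the projection estimates of \cite{EP}, whose weighted norms are infinite for the stationary Erlang-C law and grow without bound with the number of servers in the heavy Erlang-A case.

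Several cases are not settled here. They include the critical slope $1/2$, orders comparable to the number of servers, and the continuous-time equations \eqref{closure} on a fixed finite horizon. Theorem~\ref{th:time} keeps the time step fixed and makes no claim about the last of these. It would also be interesting to know what the closure selects when the rates have several kinks, or when stations interact in a network.

\appendix
\section{Appendix}

\subsection{Poisson-Charlier Polynomials at the Kink}\label{app:charlier}

\begin{proof}[Proof of Lemma~\ref{lem:charlier}]
(i) Parseval's identity gives $\sum E_k^2=1/w(a-1)\le C\sqrt a$. The rest is a discrete Liouville-Green argument. At $X=-\eps$, the recurrence in \eqref{ladder} reads
\[
E_{k+1}=-\eps\sqrt{k+1}\,E_k-\sqrt{k/(k+1)}\,E_{k-1}.
\]
Put $F_k=(k+1)^{1/4}E_k$, $\theta_k=\arccos(-\eps\sqrt k/2)$ and $\omega_k=k^{-2}+\eps k^{-1/2}$. For $1\le k\le a$ we have $\sin\theta_k\ge\sqrt3/2$, $\theta_{k+1}-\theta_k=O(\omega_k)$, and
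\[
F_{k+1}=2\cos\theta_k\,F_k-F_{k-1}+O\bigl(\omega_k(|F_k|+|F_{k-1}|)\bigr).
\]
Define $Y_k=e^{-\ii\Theta_k}(F_k-e^{-\ii\theta_k}F_{k-1})$. Its modulus is comparable to $|F_k|+|F_{k-1}|$, and $Y_{k+1}=Y_k(1+O(\omega_k))$ for $k<a$. Since $\sum_{k\le a}\omega_k\le C$, the $Y_k$ are bounded. This proves the bound on $E_k$, and also
\[
Y_k-Y_K=O\bigl(1/K+\sqrt{k/a}\bigr),\qquad K\le k\le a .
\]
For fixed $m$ and $a\to\infty$, the recurrence gives $E_{2m+1}\to0$ and $E_{2m}\to(-1)^m2^{-m}\binom{2m}m^{1/2}$. By Stirling's formula, $\lim_{K\to\infty}\lim_{a\to\infty}Y_K=(2/\pi)^{1/4}$. Hence $Y_k\to(2/\pi)^{1/4}$ when $k\to\infty$ and $k/a\to0$. In that range $F_k=\Re(e^{\ii\Theta_k}Y_k)+o(1)$, which proves (i).

(ii) Let $v$ have polynomial growth. Using $D^*De_k=ke_k$ and $D(vf)=(Sv)Df+(Dv)f$, we find
\begin{equation}\label{comm}
(k-j)\ip{ve_j}{e_k}=\sqrt k\,\ip{(Dv)e_j}{e_{k-1}}-\sqrt j\,\ip{(Dv)e_{j-1}}{e_k}.
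\end{equation}
Let $H=\mathbf 1_{\{x\ge a\}}$. Then $DX^+=H$ and $DH=\sqrt a\,\mathbf 1_{\{a-1\}}$. With $v=H$, \eqref{comm} gives
\[
|\ip{He_j}{e_k}|\le C\sqrt k\,\frac{|E_jE_{k-1}|+|E_{j-1}E_k|}{k-j},\qquad k>j .
\]
With $v=X^+$ it then gives $|\ip{X^+e_j}{e_k}|\le Ck\bar E_j\bar E_k/(k-j)^2$ for $k\ge j+2$. The operator $A-\kappa X^+$ raises degrees by at most two, so (ii) follows.

(iii) Identify $e_{N+j}$ with $z^j$ on the unit circle. By \eqref{ladder} and $N/a\to0$, the banded matrices $D^*/\sqrt N$ and $X/\sqrt N$ converge entrywise to multiplication by $z$ and by $2\cos\theta$. The entries of $\eps D^*(b+\alpha X)/\sqrt N$ tend to zero. It remains to treat $X^+$. The moments of $X/\sqrt N$ under the measure $(e_{N+j}\pm e_{N+l})^2w$ converge to those of $2\cos\theta$ under $|z^j\pm z^l|^2d\theta/2\pi$. The limit has compact support, so the means of the positive parts converge as well. By polarization, $X^+/\sqrt N$ converges entrywise to multiplication by $2(\cos\theta)^+$. Thus the limit of $A/\sqrt N$ is multiplication by $2\beta_-\cos\theta+2\kappa(\cos\theta)^+-e^{\ii\theta}=\sigma$.
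\end{proof}

\subsection{Derivation of the Erlang-A Phase}\label{app:phase}

Let $\beta_-=1$ and $\beta_+=\beta<1/2$. Then $\Re(-\sigma)\ge0$, so the $\psi_k$ with $k\ne0$ are Fourier coefficients of the principal logarithm of $-\sigma$. Its imaginary part is odd in $\theta$, and $-\sigma(\ii)=\ii$. Therefore
\[
\sum_{k\ge1}(\psi_k-\psi_{-k})\sin\frac{k\pi}2=\frac\pi2 .
\]
Its real part $\log|\sigma|$ is even. It vanishes for $\cos\theta\le0$ and equals $\frac12\log(1-t^2\cos^2\theta)$ for $\cos\theta\ge0$, where $t=2\sqrt{\beta(1-\beta)}$. The conjugate function at $\theta=\pi/2$ has kernel $\cot(\pi/4-\theta/2)=(1+\sin\theta)/\cos\theta$. Hence
\[
\sum_{k\ge1}(\psi_k+\psi_{-k})\sin\frac{k\pi}2
=\frac1{2\pi}\int_0^{\pi/2}\frac{\log(1-t^2\cos^2\theta)}{\cos\theta}\,d\theta
=-\frac{(\arcsin t)^2}{2\pi}.
\]
The last equality holds because the integral vanishes at $t=0$ and has derivative $-2\arcsin t/\sqrt{1-t^2}$. Adding the two sums and using $\arcsin t=2\arcsin\sqrt\beta$ gives \eqref{phase}.

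\end{document}
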